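# Offline Clustering of Preference Learning without Per-User Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** In offline clustering of preference learning, a learner uses pairwise comparisons from many users to find a policy for one test user. The guarantees of Liu et al. (2025) benefit only from users whose own data cover all $d$ preference dimensions. We show that joint coverage suffices, without any separation between clusters. Our suboptimality bound is the error of pooling an unknown set $S$ of similar users, with $d+|S|$ in place of $d$, plus a price for identifying them. The price depends on a design diversity $L\le\min\{d,|S|\}$ in place of the dimension. A special case removes a factor $\sqrt d$ from the bias term of Liu et al. and improves their dependence on the non-linearity coefficient from $1/\kappa$ to $1/\sqrt\kappa$ up to logarithms, which they left open. With $N$ active queries and action set $\mathcal A$, the price can be made $\tilde O(\sqrt{(1+L)|\mathcal A|/N})$, even if the test user has no offline data. We prove matching minimax lower bounds. The general algorithms take exponential time, while the special case needs only convex optimization.

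## 1 Introduction

Annotators and customers disagree with one another, and each supplies only a limited number of comparisons. Liu et al. [1] model this by users who fall into unknown clusters, each with its own Bradley–Terry–Luce (BTL) preference vector. Their algorithm links the test user to those users whose vectors are certifiably within a threshold $\hat\gamma$ of the test user's, and pools the linked data.

Certification is demanding. A user can be linked only if the smallest eigenvalue of that user's own information matrix is of order $d/\hat\gamma^2$ or more. An annotator who labels one topic is therefore discarded, even when a few such annotators together cover everything. The active queries in [1] refine the estimate but do not revisit this decision. We ask two questions: *(1) Can a learner benefit from users it cannot certify, and at what price? (2) How many active queries are needed to pay that price?*

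**Table 1.** Suboptimality bounds, up to logarithmic factors.

| Model | Result | Bound |
|---|---|---|
| Pure offline | Previous [1, Thm. 1] | $\sqrt d\,(1+\hat\gamma\sqrt{N_W})/(\kappa\sqrt{\lambda_V})$ |
| | Corollary 1 | $(\sqrt d+\hat\gamma\sqrt{N_W})/\sqrt{\kappa\lambda_V}$ |
| | **Theorem 1** | $\sqrt{(d+m)/(\kappa\lambda_S)}+\sqrt{(1+L)/(\kappa\lambda_V)}$ |
| Active-data augmented | Previous [1, Thm. 2] | $\sqrt d\,(1+\hat\gamma\sqrt{N_W})/(\kappa\sqrt\Lambda)$ |
| | **Theorem 2** | $\sqrt{(d+m)/(\kappa\lambda_S)}+\sqrt{(1+L)/(\kappa\Lambda)}$ |
| | **Theorem 3** | $\sqrt{(d+m)/(\kappa\lambda_S)}+\sqrt{(1+L)\lvert\mathcal A\rvert/N}$ |

*Here $\lambda_V$ is the minimum eigenvalue for the linked users, $N_W$ counts their heterogeneous samples, and $\Lambda$ is $N/d$ plus the minimum eigenvalue after $N$ active queries. The set $S$ consists of any $m$ further users from the test user's cluster, and $\lambda_S$ is the minimum eigenvalue once their data are added. Theorems 1 and 2 are shown for $N_W=0$ and under condition (4). Both also have unconditional forms.*

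Our contributions are as follows.

**(i) A complexity measure.** We introduce the design diversity $L$ of a set of users. It is at most $1$ for users with proportional designs, and at most $k$ for $k$ groups of such users.

**(ii) Results for the pure offline model.** Theorem 1 competes with all sets $S$ simultaneously. The users in $S$ may have singular designs and may be a small minority. The choice $S=\emptyset$ already sharpens the main bound of [1].

**(iii) Results for the active-data augmented model.** Theorem 2 carries these gains over to the hybrid bound of [1]. In Theorem 3, the query budget depends on $d$, $1/\kappa$ and the number of users only through $L$ and logarithms.

**(iv) Lower bounds.** Theorem 4 shows that the terms in $d$, $|S|$ and $L$ are each necessary. The term in $L$ remains necessary under a known constant gap between clusters.

Sections 2 and 3 give related works and the setting. Sections 4 and 5 treat the two models, and Section 6 gives the lower bounds. All proofs are in the appendices.

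## 2 Related Works

**Preference Learning from Pairwise Feedback.** For a single user, pessimistic estimation is analyzed in [3] and active querying in [5]. A $1/\sqrt\kappa$ dependence is known in that case [4]. Measuring errors in the Fisher metric follows work on logistic bandits [6].

**Heterogeneous Preference Learning.** The closest work is [1]. Its predecessor for linear rewards [2] assumes item regularity. Duan and Wang [7] assume well-conditioned tasks. Kim [8] replaces this by a balancedness constant, the worst ratio of a task's design to the average inlier design. With equal sample sizes, our $L$ is essentially the average of these ratios. Kim's estimator is efficient, but its bound reverts to the single-task rate when a constant fraction of the tasks are outliers. Chakraborty and Maity [9] show that not knowing the useful sources has an unavoidable cost in an isotropic model. That corresponds to $L\le1$ here.

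**Learning with a Small Trusted Sample.** Building a list from untrusted data and choosing from it with trusted data is the semi-verified scheme of [10]. In its versions for batched regression [11, 12], the batches of the target group share a covariate distribution. We allow every user a different design.

**Techniques We Borrow.** Our denoising step is Newton's predictive recursion [13], analyzed as a sleeping-experts algorithm [14, 15] with the usual passage from log loss to Hellinger distance [16]. We also use leverage-score sparsification [17, 18], estimation by pairwise tests [19], knockout tournaments [20], and an exchange argument for optimal designs [21]. What is new is their combination into a list of logarithmic size $\tilde O(1+L)$ for arbitrary designs, the guarantees for selecting from it, and the matching lower bounds.

## 3 Setting

**Notations.** We write $\|x\|_M^2=x^\top Mx$ and $\sigma(t)=1/(1+e^{-t})$. The letters $C,c$ denote positive absolute constants. The Hellinger distance $h$ between Bernoulli laws is given by
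$$h^2(p,q)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2 .$$

### 3.1 Problem Formulation

There are $U$ users with vectors $\theta_v\in\mathbb R^d$. The test user is $u$, and $\theta^*=\theta_u$. A cluster is a maximal set of users with the same vector, and $\gamma$ is the smallest Euclidean distance between distinct vectors.

The context set $\mathcal X$ and action set $\mathcal A$ are finite, and the known feature map satisfies $\|\phi(x,a)\|_2\le1$. Let $\mathcal Z=\{\phi(x,a)-\phi(x,a')\}$. We assume that $\mathcal Z$ spans $\mathbb R^d$, since otherwise we can restrict to its span. Define
$$\|\theta\|_{\mathcal Z}=\max_{z\in\mathcal Z}z^\top\theta,\qquad \omega(M)=\max_{z\in\mathcal Z}\|z\|_{M^{-1}}\le \frac2{\sqrt{\lambda_{\min}(M)}},$$
with $\omega(M)=\infty$ for singular $M$. Then $\|\theta\|_{\mathcal Z}\le\omega(M)\|\theta\|_M$.

All $\theta_v$ lie in $\Theta=\{\theta:\|\theta\|_{\mathcal Z}\le B\}$ for a known $B\ge1$. We put $\kappa=\sigma'(B)$, so that $B\le\log(1/\kappa)$. The unit-ball model of [1] is covered by $B=2$.

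User $v$ has $N_v$ feature differences $z_v^i\in\mathcal Z$, with independent labels $y_v^i\sim\mathrm{Ber}(\sigma(\theta_v^\top z_v^i))$. Offline comparisons are chosen without looking at labels, and we condition on them. Set
$$M_v=\sum_i z_v^i z_v^{i\top},\qquad H_v=\sum_i\sigma'(\theta^{*\top}z_v^i)\,z_v^iz_v^{i\top}\succeq\kappa M_v,\qquad b_v=\|\theta_v-\theta^*\|_{M_v}^2 .$$
A set as a subscript on $N,M,H,b$ denotes the sum over that set.

Contexts follow a known distribution $\rho$. For a policy $\pi$, let $\bar\phi(\pi)=\mathbb E_{x\sim\rho}\phi(x,\pi(x))$ and
$$\mathrm{SubOpt}(\pi)=\theta^{*\top}\big(\bar\phi(\pi^*)-\bar\phi(\pi)\big)\le B,$$
where $\pi^*$ is greedy for $\theta^*$. In the **pure offline model** the learner sees only the offline data. In the **active-data augmented model** it may also ask the test user $N$ comparisons of its choice.

Let $n$ be the total number of labels, let $\delta\in(0,1)$, and put $\iota=\log(8dnUB/\delta)$. The notation $\tilde O$ hides powers of $\iota$ and $\log(1/\kappa)$, and also of $\log|\mathcal A|$ when we discuss Theorem 3.

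## 4 Algorithm for the Pure Offline Model

### 4.1 Algorithm Design

**Algorithm 1** takes $B$, $\delta$ and a threshold $\hat\gamma\ge0$. The choice $\hat\gamma=0$ is allowed and requires no knowledge of the clusters.

**Neighbor Screening.** Let $\hat\theta_v$ maximize the likelihood of user $v$'s data over $\Theta$, and put $r_v=14B\sqrt{d\iota/(\kappa\lambda_{\min}(M_v))}$. Define
$$V=\{u\}\cup\{v:\ 2(r_u+r_v)<\hat\gamma,\ \ \|\hat\theta_u-\hat\theta_v\|_2\le r_u+r_v\}.$$
Split the samples of $V$ into two folds by independent fair coins. The first fold is *block* $0$. The dataset of each $v\notin V$ is block $v$.

**Label Denoising.** Let $\mathcal N\subset\Theta$ be a $1/n$-net in $\|\cdot\|_{\mathcal Z}$ with at most $(3Bn)^d$ points. Start with $Q$ uniform on $\mathcal N$, and put $\alpha=1/(U+1)$. Process the blocks in a fixed order. For block $v$:

1. Set $P\leftarrow Q$.
2. For each sample $i$ in turn, record $\hat p_v^i=\sum_\theta P(\theta)\sigma(\theta^\top z_v^i)$, and then update $P$ by Bayes' rule with $y_v^i$.
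3. Set $Q\leftarrow(1-\alpha)Q+\alpha P$.

Write $E_v(\theta)=\sum_ih^2(\sigma(\theta^\top z_v^i),\hat p_v^i)$.

**List Construction.** For each integer weight vector $w\in\{0,\dots,U\}^{[U]\setminus V}$, define
$$F_w=E_0+\sum_{v\notin V}w_vE_v,\qquad \theta_w\in\arg\min_\Theta F_w,\qquad K(w)=|\mathrm{supp}\,w|\log(2U^2).$$
Note that $\sum_we^{-K(w)}\le(1+\frac1{2U})^U<2$.

**Policy Output.** Let $(z_i,y_i)$ be the second fold. If its features do not span $\mathbb R^d$, output any policy.

Otherwise, consider each pair with $\Delta=\|\theta_{w'}-\theta_w\|_{\mathcal Z}>0$. Choose $\zeta\in\mathcal Z$ with $\zeta^\top(\theta_{w'}-\theta_w)=\Delta$, and use $-\zeta$ for the reversed pair. Put
$$\bar H=\int_0^1\sum_i\sigma'\big(z_i^\top(\theta_w+t(\theta_{w'}-\theta_w))\big)z_iz_i^\top\,dt,\qquad Y_{ww'}=\zeta^\top\bar H^{-1}\sum_i\big(y_i-\sigma(z_i^\top\theta_w)\big)z_i .$$
Say that $w'$ *beats* $w$ if
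$$Y_{ww'}\ge\frac\Delta2+\frac{38B\,\omega(\bar H)^2\,(K(w')-K(w))}{\Delta}.\tag{1}$$
Let $\mathrm{rad}(w)$ be the largest $\Delta$ among the $w'$ that beat $w$, or $0$ if there are none. Choose $\hat w$ minimizing $\mathrm{rad}$, and output the greedy policy $\hat\pi$ for $\hat\theta=\theta_{\hat w}$.

### 4.2 Theoretical Results for Algorithm 1

Define the nonrandom set $R=\{u\}\cup\{v:\theta_v=\theta^*,\ 2(r_u+r_v)<\hat\gamma\}$, and put
$$W=V\setminus R,\qquad \beta=1+b_V+|V\triangle R|.$$

**Definition 1 (Design Diversity).** A *comparator* is a set $S\subseteq[U]\setminus V$ together with matrices $0\preceq G_v\preceq H_v$, $v\in S$, such that $G=H_V+\sum_{v\in S}G_v$ is nonsingular. Its parameters are
$$L=\sum_{v\in S}\lambda_{\max}(G^{-1}G_v),\qquad \ell=\lambda_{\max}(G^{-1}H_V)\le1,\qquad D=d+|S|+b_S+\beta .$$
We call $L$ the design diversity.

The number $\ell$ is the largest share of the information that $V$ holds in any direction. Each term of $L$ is at most $1$ and at most $\mathrm{tr}(G^{-1}G_v)$, so $L\le\min\{d,|S|\}$. Natural choices are $G_v=H_v$ and $G_v=\kappa M_v$. The second gives Table 1. Comparators appear only in the analysis.

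The four lemmas below correspond to the four steps of the algorithm.

**Lemma 1 (Neighbor Set).** With probability at least $1-\delta/8$, we have $R\subseteq V$, every $v\in W$ satisfies $0<\|\theta_v-\theta^*\|_2<\hat\gamma$, and
$$\beta\le1+2\hat\gamma^2\sum_{v\in W}\lambda_{\max}(M_v)\le1+8\hat\gamma^2N_W .$$
In particular, $\beta=1$ if $\hat\gamma\le\gamma$.

In Lemmas 2–4, the set $V$ and the two folds are fixed in advance.

**Lemma 2 (Denoising).** Let $\mathcal T$ be a fixed set of blocks whose labels follow $\theta^*$. For $x>0$, with probability at least $1-e^{-x}$,
$$\sum_{v\in\mathcal T}E_v(\theta^*)\le(d+|\mathcal T|)\iota+2+2x .$$

Thus a cluster pays for the dimension only once, although the algorithm never identifies its members.

**Lemma 3 (A Sparse Candidate Suffices).** Suppose the Fisher matrix of block $0$ at $\theta^*$ satisfies $H_0\succeq H_V/4$. For any comparator, put $\mathcal E=E_0(\theta^*)+\sum_{v\in S}E_v(\theta^*)$. There is a $w$ with $K(w)\le C(1+L)\iota^2$ and $F_w(\theta^*)\le4\mathcal E$ such that
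$$\|\theta-\theta^*\|_G^2\le400B^2\big(F_w(\theta)+F_w(\theta^*)\big)\quad\text{for all }\theta\in\Theta .$$

**Lemma 4 (Selection).** Suppose the labels of the second fold follow $\theta^*$, and its Fisher matrix $H$ at $\theta^*$ is nonsingular. Condition on the candidates. For $x>0$, with probability at least $1-4e^{-x}$, every $w$ with $\|\theta_w-\theta^*\|_H\le1/(288B\omega(H))$ satisfies
$$\|\hat\theta-\theta^*\|_{\mathcal Z}\le6\|\theta_w-\theta^*\|_{\mathcal Z}+37B\,\omega(H)\sqrt{2K(w)+x}.\tag{2}$$

**Theorem 1.** With probability at least $1-\delta$, the conclusion of Lemma 1 holds and, for every comparator,
$$\mathrm{SubOpt}(\hat\pi)\le CB^3\iota\,\sqrt{\ell D+L+\beta}\;\omega(H_V).\tag{3}$$
On the same event, every comparator with
$$\ell D\,\omega(H_V)^2\le c/(B^4\iota)\tag{4}$$
satisfies
$$\mathrm{SubOpt}(\hat\pi)\le CB\iota\Big(\sqrt D\;\omega(G)+\sqrt{L+\beta}\;\omega(H_V)\Big).\tag{5}$$

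To read (5), take $\hat\gamma\le\gamma$ and let $S$ lie in the test user's cluster, so that $D=d+|S|+1$. For $|S|\le d$, the first term is the usual bound for a learner who is told $S$. The second term is the price of not being told. It is the only term that depends on the coverage of $V$ alone, and it contains $L$ in place of $d$. Users who are only approximately similar may also be placed in $S$, at cost $b_S$.

Condition (4) says that the $\ell D$ part of (3) is nontrivial, up to logarithms. It holds if $\lambda_{\min}(H_V)\ge\tilde\Omega(D)$. It also holds if $\lambda_{\min}(G)$ is at least $\tilde\Omega(D)$ times the condition number of $H_V$.

### 4.3 Further Results and Comparisons

**Corollary 1.** With probability at least $1-\delta$,
$$\mathrm{SubOpt}(\hat\pi)\le\tilde O\left(\frac{\sqrt d+\hat\gamma\sqrt{\sum_{v\in W}\lambda_{\max}(M_v)}}{\sqrt{\lambda_{\min}(H_V)}}\right)\le\tilde O\left(\frac{\sqrt d+\hat\gamma\sqrt{N_W}}{\sqrt{\kappa\lambda_{\min}(M_V)}}\right).$$
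The same holds for the greedy policy of the maximum likelihood estimate over $\Theta$ on the data of $V$, which solves a convex program. If $\hat\gamma\le\gamma$, pessimism around that estimate, with any reference vector $\nu$, achieves $\tilde O(\sqrt{d/\kappa}\,\|\bar\phi(\pi^*)-\nu\|_{M_V^{-1}})$.

**Remark 1 (Comparison with [1]).** Corollary 1 saves a factor $\sqrt d$ in the bias and gives, up to logarithms, the $1/\sqrt\kappa$ dependence asked for in [1]. We omit their ridge term, since their bound is of constant order or worse when the ridge dominates the minimum eigenvalue.

Our screening rule differs slightly from theirs. Their concentration step treats the neighbor set as independent of the labels, whereas we pay for the dependence through $|V\triangle R|$. The proof of (3) and (5) works for any rule for choosing $V\ni u$ and any nonrandom $R$. For a label-independent $V$, one may take $R=V$.

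**Remark 2 (Users with Partial Coverage).** Let $B=2$ and $M_u=n_0I$. Split the coordinates into $k\ge2$ groups. Suppose $k$ users from the test user's cluster each have $n_1$ comparisons along every coordinate of one group. Their designs are singular, so the algorithm of [1] links none of them for any $\hat\gamma\le2$, and its guarantee stays at $\tilde O(\sqrt{d/n_0})$. With $\hat\gamma=0$, bound (3) gives $\tilde O(\sqrt{d/n_1}+\sqrt{k/n_0})$, whatever the remaining users prefer.

**Remark 3 (Item Regularity).** If $\lambda_{\min}(M_v)\ge\mu N_v$ for all $v\in S$, take $G_v=\kappa\mu N_vI$. Then $L\le1$ and $\lambda_{\min}(G)\ge\kappa\mu N_S$.

## 5 Algorithms for the Active-data Augmented Model

### 5.1 Algorithm Design

Active queries can improve coverage, or they can evaluate candidate policies directly.

**Algorithm 2 (Querying for Coverage).** Compute $V$. Choose $z_1,\dots,z_N\in\mathcal Z$ to minimize $\omega(M_V+\sum_tz_tz_t^\top)$. Query them, add them to the test user's data, and continue with the split and the remaining steps of Algorithm 1.

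**Algorithm 3 (Querying for Validation).** Take $V=\{u\}$. Let block $0$ be all of the test user's offline data, which may be empty, and run the denoising step.

*Candidate policies.* Fix a reference vector $\nu$. Let $r$ range over $1,2,4,\dots$, up to the first power of two that is at least $2nU$. Whenever $\mathcal C_{w,r}=\{\theta\in\Theta:F_w(\theta)\le r\}$ is nonempty, put
$$\pi_{w,r}\in\arg\max_\pi\ \min_{\theta\in\mathcal C_{w,r}}\theta^\top(\bar\phi(\pi)-\nu).$$

*Active queries.* Let $j_0=\lceil\log_2|\mathcal A|\rceil$, $m_0=\lceil13j_0^2\log(2|\mathcal A|)\rceil$ and $T=\lfloor N/((m_0+1)|\mathcal A|)\rfloor$. For $t=1,\dots,T$:

1. Draw $x_t\sim\rho$.
2. Run a knockout tournament among the actions at $x_t$, deciding each match by the majority of $m_0$ queries. Call the winner $a_t$.
3. Compare every action $a$ once with $a_t$, and let $y_t(a)=1$ if $a$ wins. For $a=a_t$, use a fair coin.

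*Policy output.* Return the candidate $\pi_{w,r}$ that maximizes
$$\frac1T\sum_ty_t(\pi_{w,r}(x_t))-\mathrm{pen}(w),\qquad\mathrm{pen}(w)=\sqrt{\frac{K(w)+2\iota}{2T}}.$$
If $T=0$, return any policy.

### 5.2 Theoretical Results for Algorithms 2 and 3

**Theorem 2.** Let $\lambda^+$ be the largest minimum eigenvalue obtainable by adding $N$ queries to $M_V$, and let $\Lambda=\lambda^++N/d$. Let $H_V$ include the new queries. Then Theorem 1 holds for Algorithm 2 with $\omega(H_V)$ replaced by $(\kappa\Lambda)^{-1/2}$ in (3), (4) and (5).

By definition, $\lambda^+$ is at least the eigenvalue reached from $M_V$ by the greedy rule of [1]. Taking $S=\emptyset$ gives $\tilde O((\sqrt d+\hat\gamma\sqrt{N_W})/\sqrt{\kappa\Lambda})$, which sharpens [1, Theorem 2].

**Theorem 3.** With probability at least $1-\delta$, the output of Algorithm 3 satisfies, for every comparator,
$$\mathrm{SubOpt}(\hat\pi)\le CB^2\sqrt{\iota D}\;\|\bar\phi(\pi^*)-\nu\|_{G^{-1}}+CB\iota\sqrt{\frac{(1+L)\,|\mathcal A|\log^3(2|\mathcal A|)}{N}} .$$

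This bound needs no condition like (4), and its first term measures only the coverage of the optimal policy. Suppose the cluster's offline data make that term at most $\varepsilon$. Then $\tilde O((1+L)|\mathcal A|/\varepsilon^2)$ queries give a new user an $O(\varepsilon)$-optimal policy. For such a user, the bound of [1] needs $d^2/\varepsilon^2$ queries up to logarithms.

## 6 Lower Bounds

All instances in this section satisfy $\|\theta_v\|_2\le1$, as in [1]. The learner knows the features, the designs and the family of instances, and it may choose its $N\ge0$ queries adaptively.

**Theorem 4.** Let $n_0\ge0$ and $n_1\ge1$ be integers, and put $\Lambda=n_0+N/d$. In each case below there is a family of instances in which $\mathcal Z$ contains the standard basis, $M_u=n_0I$, and the other members $S$ of the test user's cluster have $M_S=n_1I$. Every algorithm obeys the stated bound on some member of the family.

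**(a)** Let $m$ divide $n_1$. There are $m^2+1$ users, $|S|=m$, $M_v=(n_1/m)I$ for $v\in S$, and
$$\mathbb E\,\mathrm{SubOpt}\ge c\min\big\{1,\sqrt{d/\Lambda},\sqrt{(d+m)/n_1}\big\}.$$

**(b)** Let $d=(k+1)q$ with $k\ge1$ and $q\ge2$. There are at most $d$ users, $|S|=k+1$, $\gamma\ge1/\sqrt2$, and
$$\mathbb E\,\mathrm{SubOpt}\ge c\min\big\{1,\sqrt{k/\Lambda}\big\}.$$

**(c)** With the parameters of (b), $n_0=0$ and $|\mathcal A|=q$,
$$\mathbb E\,\mathrm{SubOpt}\ge c\min\big\{k^{-1/2},\sqrt{k|\mathcal A|/N}\big\}.$$

In (b) and (c) we have $L\le k+1$, and $n_1$ can be arbitrarily large. Hence (b) matches the price in Theorems 1 and 2, and (c) matches the price in Theorem 3 for $N\ge k^2|\mathcal A|$.

**Corollary 2 (Minimax Rate).** Let $2\le L_0\le m$. Suppose $L_0$ divides $d$, $d\ge2L_0$, $m$ divides $n_1$, and $U\ge\max\{d,m^2+1\}$. Consider the unit-ball instances in which $\mathcal Z$ contains the standard basis, $M_u=n_0I$, and the test user's cluster contains a set $S$ of at most $m$ other users with
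$$M_S\succeq n_1I,\qquad\sum_{v\in S}\lambda_{\max}(M_S^{-1}M_v)\le L_0 .$$
Up to logarithmic factors in $d$, $n$ and $U$, the minimax expected suboptimality is
$$\min\left\{1,\ \sqrt{\frac d{n_0+N/d}},\ \sqrt{\frac{d+m}{n_1}}+\sqrt{\frac{L_0}{n_0+N/d}}\right\}.$$

## 7 Conclusion

Offline preference data can be used without certifying the users who produced them. The information that the test user must supply is governed by the design diversity of its cluster, and this dependence is minimax optimal up to logarithms.

Two questions remain open. The first is whether condition (4) can be dropped from (5). The second is how much of the gain beyond Corollary 1 can be obtained in polynomial time, since both our net and our list have exponential size.

## Appendix A. Detailed Proofs

Lemmas 5–9 are stated in Appendix B.

### A.1 Proof of Lemma 1

Apply Lemma 7 to each user with $x=\iota$. With probability at least $1-Ue^{-\iota}\ge1-\delta/8$, we have $\|\hat\theta_v-\theta_v\|_2\le r_v$ for all $v$. On this event $R\subseteq V$.

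A user $v\in W$ has $\theta_v\ne\theta^*$ by the definition of $R$, and $\|\theta_v-\theta^*\|_2\le2(r_u+r_v)<\hat\gamma$. Hence $b_v\le\hat\gamma^2\lambda_{\max}(M_v)$. Also $1\le r_v^2\lambda_{\min}(M_v)\le\hat\gamma^2\lambda_{\max}(M_v)$. Sum both inequalities over $W$ and use $\lambda_{\max}(M_v)\le4N_v$. ∎

### A.2 Proof of Lemma 2

Let $p_\theta(y_v)$ be the likelihood of block $v$. Let $\hat p(y_v)$ be the product of the probabilities that the predictions $\hat p_v^i$ assign to its labels. By Bayes' rule, processing block $v$ multiplies $Q(\theta)$ by
$$1-\alpha+\alpha\,p_\theta(y_v)/\hat p(y_v).$$

Let $\theta^\circ\in\mathcal N$ be nearest to $\theta^*$. Bound this factor below by its last term for $v\in\mathcal T$, and by $1-\alpha$ otherwise. There are at most $U$ blocks, $(1-\alpha)^U\ge e^{-1}$, and the final mass of $\theta^\circ$ is at most $1$. Therefore
$$\sum_{v\in\mathcal T}\log\frac{p_{\theta^\circ}(y_v)}{\hat p(y_v)}\le\log|\mathcal N|+|\mathcal T|\log(U+1)+1\le(d+|\mathcal T|)\iota+1 .$$
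The log-likelihood of one label is $1$-Lipschitz in the logit. Replacing $\theta^\circ$ by $\theta^*$ thus adds at most $1$.

For a sample $i$ in $\mathcal T$, let $\hat p_i(\cdot)$ and $p_i^*(\cdot)$ be the predicted and true laws of its label, and let $h_i$ be their Hellinger distance. The prediction depends only on earlier labels. Given those labels, $\sqrt{\hat p_i(y_i)/p_i^*(y_i)}$ has mean $1-h_i^2/2\le e^{-h_i^2/2}$. Hence
$$\mathbb E\exp\Big(\tfrac12\sum_ih_i^2-\tfrac12\sum_i\log\frac{p_i^*(y_i)}{\hat p_i(y_i)}\Big)\le1 .$$
Markov's inequality and the preceding bound give the claim. ∎

### A.3 Proof of Lemma 3

For $v\in S$, put $\ell_v=\lambda_{\max}(G^{-1}G_v)$. Let $k_v$ be the largest integer in $[U]$ with $8k_v\ell_v\log(4d)\le1$, or $k_v=1$ if there is none. In every case,
$$1/k_v\le1/U+16\ell_v\log(4d).$$
Independently for $v\in S$, set $w_v=k_v$ with probability $1/k_v$, and $w_v=0$ otherwise. Set $w_v=0$ outside $S$.

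The matrix $G^{-1/2}(H_V+\sum_vw_vG_v)G^{-1/2}$ has mean $I$. Its summands with $k_v>1$ have norm at most $1/(8\log(4d))$. The other summands are deterministic and can be cut into pieces that small. By Lemma 8 and Markov's inequality, each of the following fails with probability at most $1/4$:
$$H_V+\sum_vw_vG_v\succeq G/2,\qquad F_w(\theta^*)\le4\mathcal E,\qquad|\mathrm{supp}\,w|\le4+64L\log(4d).$$

Fix a $w$ satisfying all three. Then $K(w)\le C(1+L)\iota^2$ and $G\preceq8(H_0+\sum_vw_vH_v)$. For every block $v$, Lemma 5 and the triangle inequality for $h$ give
$$\|\theta-\theta^*\|_{H_v}^2\le50B^2\big(E_v(\theta)+E_v(\theta^*)\big).$$
Summing with the weights finishes the proof. ∎

### A.4 Proof of Lemma 4

By the definition of $\bar H$,
$$\sum_i\big(\sigma(z_i^\top\theta_{w'})-\sigma(z_i^\top\theta_w)\big)z_i=\bar H(\theta_{w'}-\theta_w).$$
Thus $Y_{ww'}+Y_{w'w}=\Delta$. By (1), of any two candidates at positive distance, at least one beats the other. Consequently
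$$\|\hat\theta-\theta_w\|_{\mathcal Z}\le\max\{\mathrm{rad}(w),\mathrm{rad}(\hat w)\}=\mathrm{rad}(w).\tag{6}$$

Fix $w$ as in the statement. Put $\xi=\theta^*-\theta_w$, $\varepsilon=\|\xi\|_{\mathcal Z}$ and $\omega=\omega(H)$. Then $\varepsilon\le\omega\|\xi\|_H\le1$. Fix $w'$ with $0<\Delta\le2B$, and put $g=\bar H^{-1}\zeta$ and $\bar\omega=\omega(\bar H)$.

*Step 1: comparing matrices.* The function $\log\sigma'$ is $1$-Lipschitz, and $\int_0^1e^{-t\Delta}dt\ge1/(1+\Delta)$. Hence $\bar H\succeq e^{-\varepsilon}H/(1+\Delta)\succeq H/(9B)$. It follows that
$$\bar\omega^2\le9B\omega^2,\qquad\|g\|_H^2\le9B\bar\omega^2,\qquad\|g\|_H\|\xi\|_H\le9B\omega\|\xi\|_H\le\tfrac1{32}.$$

*Step 2: the mean.* We have $\mathbb EY_{ww'}=g^\top H'\xi$, where $H'$ is defined like $\bar H$ along the segment from $\theta_w$ to $\theta^*$.

If $\Delta>1$, then $H'\preceq3H$ gives $\mathbb EY_{ww'}\le3/32\le\Delta/8$.

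If $\Delta\le1$, both segments lie within $\Delta+\varepsilon\le2$ of $\theta^*$ in $\|\cdot\|_{\mathcal Z}$. So the weights of sample $i$ in $H'$ and $\bar H$ differ by at most
$$2\sinh(\Delta+\varepsilon)\,\sigma'(z_i^\top\theta^*)\le4(\Delta+\varepsilon)\,\sigma'(z_i^\top\theta^*).$$
By Cauchy–Schwarz,
$$\mathbb EY_{ww'}=\zeta^\top\xi+g^\top(H'-\bar H)\xi\le\varepsilon+4(\Delta+\varepsilon)\|g\|_H\|\xi\|_H .$$
In both cases, $\mathbb EY_{ww'}\le9\varepsilon/8+\Delta/8$.

*Step 3: the fluctuation.* The centered summands of $Y_{ww'}$ are independent and bounded by $\max_i|g^\top z_i|\le\bar\omega^2$. Their total variance is $\|g\|_H^2\le9B\bar\omega^2$. Put $x'=K(w)+K(w')+x$. By Bernstein's inequality, with probability at least $1-e^{-x'}$,
$$Y_{ww'}-\mathbb EY_{ww'}\le\sqrt{18B\bar\omega^2x'}+\bar\omega^2x'\le\frac\Delta8+\frac{38B\bar\omega^2x'}\Delta .$$
The last step uses $t\le\Delta/8+2t^2/\Delta$ and $\Delta\le2B$. Summed over all pairs, the failure probability is at most $4e^{-x}$.

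*Step 4: conclusion.* On this event, if $w'$ beats $w$, then (1) yields
$$\frac\Delta4\le\frac{9\varepsilon}8+\frac{342B^2\omega^2(2K(w)+x)}\Delta .$$
Solving the quadratic inequality gives $\Delta\le4.5\,\varepsilon+37B\omega\sqrt{2K(w)+x}$. This bounds $\mathrm{rad}(w)$, and (6) gives (2). ∎

### A.5 Proof of Theorem 1

If $\omega(H_V)^2>1/(4\iota)$, both bounds exceed $B$ and there is nothing to prove. For the other case we define three events.

*The split.* Condition on all labels, which fixes $V$. After normalization by $H_V$, the Fisher matrix of either fold has mean $I/2$, and its summands have norm at most $\omega(H_V)^2/4\le1/(16\iota)$. By Lemma 8, both $H_0$ and $H$ dominate $H_V/4$, except with probability $2de^{-\iota}\le\delta/4$.

For the other two events, we consider for each possible value of $V$ the run in which that value is imposed in advance. A failure of the actual run is a failure of one of these runs. In the union bounds we use $\sum_{S\subseteq[U]}(2U)^{-|S|}<2$.

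*The denoising.* Fix $V$, the coins and $S$, and put $\delta'=\frac\delta{16}(2U)^{-|V\triangle R|-|S|}$. Apply Lemma 2 to $\mathcal T=\{0\}\cup S$, under the law in which all users in $V\cup S$ follow $\theta^*$, with
$$x=(b_V+b_S)/4+2\log(1/\delta').$$
By Lemma 6, its conclusion fails under the true law with probability at most $\delta'$. Summing over $V$ and $S$, we get $\mathcal E\le C\iota D$ for all $S$, except with probability $\delta/4$.

*The selection.* Fix $V$, the coins and all labels outside the second fold. This fixes the candidates. Apply Lemma 4 with
$$x=b_V/4+2\log(16/\delta)+2|V\triangle R|\log(2U)\le C\iota\beta .$$
By Lemma 6, its conclusion fails under the true law with probability at most $\frac\delta8(2U)^{-|V\triangle R|}$. The sum over $V$ is at most $\delta/4$.

Together with Lemma 1, the total failure probability is below $\delta$. Suppose that no failure occurs, and fix a comparator. Take $w$ from Lemma 3. Since $F_w(\theta_w)\le F_w(\theta^*)$, we have $\|\theta_w-\theta^*\|_G\le CB\sqrt{\iota D}$. Therefore
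$$\|\theta_w-\theta^*\|_{\mathcal Z}\le CB\sqrt{\iota D}\,\omega(G),\qquad\omega(H)\|\theta_w-\theta^*\|_H\le CB\sqrt{\iota\ell D}\,\omega(H_V),$$
where we used $H_V/4\preceq H\preceq H_V\preceq\ell G$.

Under (4), with $c$ small enough, $w$ meets the hypothesis of Lemma 4. The greedy policy satisfies
$$\mathrm{SubOpt}(\hat\pi)\le(\theta^*-\hat\theta)^\top\big(\bar\phi(\pi^*)-\bar\phi(\hat\pi)\big)\le\|\hat\theta-\theta^*\|_{\mathcal Z}.$$
Now (2) and $K(w)\le C(1+L)\iota^2$ give (5). Since $\omega(G)\le\sqrt\ell\,\omega(H_V)$, bound (3) follows as well. If (4) fails, the right side of (3) exceeds $B$ for $C$ large enough. ∎

### A.6 Proof of Corollary 1

For Algorithm 1, take $S=\emptyset$ in (3) and use Lemma 1.

Let $\tilde\theta$ be the maximum likelihood estimate on the data of $V$. Apply Lemmas 7 and 6 to each possible value of $V$, with the same $x$ as in the selection event above. A union bound gives $\|\tilde\theta-\theta^*\|_{H_V}^2\le CB^2\iota(d+\beta)$, except with probability $\delta/4$. With Lemma 1, this gives the bound for the greedy policy.

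If $\hat\gamma\le\gamma$, then $\beta=1$, so $\theta^*$ lies in the known ellipsoid
$$\mathcal C=\{\theta:\|\theta-\tilde\theta\|_{M_V}^2\le CB^2\iota d/\kappa\}.$$
For any compact $\mathcal C\ni\theta^*$, a policy $\pi$ maximizing $\min_{\theta\in\mathcal C}\theta^\top(\bar\phi(\pi)-\nu)$ satisfies $\theta^{*\top}(\bar\phi(\pi)-\nu)\ge\min_{\theta\in\mathcal C}\theta^\top(\bar\phi(\pi^*)-\nu)$. Hence
$$\mathrm{SubOpt}(\pi)\le\max_{\theta\in\mathcal C}\,(\theta^*-\theta)^\top(\bar\phi(\pi^*)-\nu).\tag{7}$$
Cauchy–Schwarz gives the last claim. ∎

### A.7 Proof of Theorem 2

Once $V$ is imposed, the active design is nonrandom. So the proof of Theorem 1 applies unchanged.

If $\Lambda\le6$, the claimed bounds exceed $B$. Otherwise, let $\omega$ be the minimum attained by Algorithm 2. Then $\lambda^+\le4/\omega^2$. We also have $N/d\le2/\omega^2$. For $N\ge2d$, this follows from Lemma 9. For $N<2d$, it holds because $\lambda^+>4$ forces $\omega<1$. Thus $\omega(H_V)^2\le\omega^2/\kappa\le6/(\kappa\Lambda)$. ∎

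### A.8 Proof of Theorem 3

If $T=0$, the bound exceeds $B$. Assume $T\ge1$.

*A good candidate exists.* As in A.5, with probability at least $1-\delta/4$ we have $\mathcal E\le C\iota D$ for all $S$. Here $H_0=H_V$, so Lemma 3 applies to any comparator and gives a vector $w$.

Since $F_w\le2nU$, there is a smallest grid value $r\ge F_w(\theta^*)$, and $r\le C\iota D$. Then $\theta^*\in\mathcal C_{w,r}$, and every $\theta\in\mathcal C_{w,r}$ has $\|\theta-\theta^*\|_G\le CB\sqrt{\iota D}$. By (7),
$$\mathrm{SubOpt}(\pi_{w,r})\le CB\sqrt{\iota D}\,\|\bar\phi(\pi^*)-\nu\|_{G^{-1}}.\tag{8}$$

*The tournament winner is often nearly optimal.* Call a match bad if the winner's reward is more than $1/j_0$ below the loser's. We have $\sigma(t)-\frac12\ge t/5$ on $[0,1]$. By Hoeffding's inequality, a match is bad with probability at most $\exp(-2m_0/(25j_0^2))\le1/(2|\mathcal A|)$.

There are fewer than $|\mathcal A|$ matches, played in $j_0$ rounds. If none is bad, the best remaining reward drops by at most $1/j_0$ per round. So, given $x_t$, the reward of $a_t$ is within $1$ of the best with probability at least $1/2$.

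*The score tracks suboptimality.* Let $\Psi(\pi)=\mathbb E\,y_t(\pi(x_t))$. Let $s$ and $g$ be the amounts by which $a_t$ and $\pi(x_t)$ fall short of the best reward at $x_t$. Then
$$\Psi(\pi^*)-\Psi(\pi)=\mathbb E[\sigma(s)-\sigma(s-g)].$$
The integrand lies in $[0,g/4]$. When $s\le1$, it is at least $\sigma'(1)\min\{g,1\}\ge g/(6B)$. Since $g$ depends only on $x_t$,
$$\frac{\mathrm{SubOpt}(\pi)}{12B}\le\Psi(\pi^*)-\Psi(\pi)\le\frac{\mathrm{SubOpt}(\pi)}4.\tag{9}$$

*Selection.* The candidates are independent of the $T$ active rounds, and the grid has at most $2\iota$ values. By Hoeffding's inequality, every empirical score is within its penalty of its mean, except with probability $8\iota e^{-2\iota}\le\delta/2$.

On this event, $\Psi(\hat\pi)\ge\Psi(\pi_{w,r})-2\,\mathrm{pen}(w)$. By (9),
$$\mathrm{SubOpt}(\hat\pi)\le3B\,\mathrm{SubOpt}(\pi_{w,r})+24B\,\mathrm{pen}(w).$$
Insert (8), $K(w)\le C(1+L)\iota^2$ and $T\ge cN/(|\mathcal A|\log^3(2|\mathcal A|))$. ∎

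### A.9 Proof of Theorem 4

Put $c_0=1/256$. For each basis vector, include a context of $\rho$-probability zero in which one action has that vector as its feature and all others have feature $0$. All offline comparisons are basis vectors.

We use the chain rule for KL divergence, the bound $\|z\|_2^2\le4$ for every query, and
$$\mathrm{KL}\big(\mathrm{Ber}(\sigma(s))\,\|\,\mathrm{Ber}(\sigma(t))\big)\le(s-t)^2/8 .$$

**Part (a).** There is one evaluation context, with actions $a\in\{\pm1\}^d$ and features $a/\sqrt d$. Draw $s$ uniformly from $\{\pm1\}^d$, and let $\theta^*=\varepsilon s$, where
$$\varepsilon^2=c_0\min\Big\{\frac1d,\ \frac1\Lambda,\ \frac{\max\{1,m/d\}}{n_1}\Big\}.$$
Each coordinate with $a_j\ne s_j$ costs $2\varepsilon/\sqrt d$.

The other users form $m$ groups of $m$ users, each user having $n_1/m$ comparisons per coordinate. Independently in each group, one uniformly chosen user has vector $\theta^*$. The rest have vector $0$.

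Suppose $m\le d$, and reveal $S$ to the learner. The divergence between the observations under $s$ and under $s$ with coordinate $j$ flipped, averaged over $s$ and $j$, is at most
$$\tfrac{\varepsilon^2}2(n_0+n_1+4N/d)\le2.5c_0 .$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $0.08$. So the expected fraction of wrong coordinates is at least $0.46$.

Suppose $m>d$. Compare with the auxiliary law in which all users other than $u$ have vector $0$. Under that law, the same calculation without $n_1$ again gives $0.46$.

Now fix $s$. By Lemma 6, the likelihood ratio of one user's data, $\theta^*$ against $0$, has variance at most $e^{c_0/4}-1\le c_0$ under $0$. The likelihood ratio of a group is an average of $m$ independent such ratios. Its $\chi^2$ divergence, and hence its KL divergence, is at most $c_0/m$. The $m$ groups together contribute at most $c_0$. So the true and auxiliary laws of the whole interaction differ by at most $0.05$ in total variation.

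In both cases the expected fraction of wrong coordinates exceeds $1/3$. Hence $\mathbb E\,\mathrm{SubOpt}\ge\frac23\varepsilon\sqrt d$.

**Parts (b) and (c).** Index the coordinates by $(j,i)\in\{0,\dots,k\}\times\mathbb Z_q$, and call $j$ the group of the coordinate. Draw $s$ uniformly from $\mathbb Z_q^k$, and let $\varepsilon^2=c_0\min\{1/k,1/\Lambda\}$. Cluster $p\in\mathbb Z_q$ has vector
$$\theta^p=\tfrac12e_{0,p}+\varepsilon\sum_{j=1}^ke_{j,s_j+p}.$$
These vectors lie in the unit ball and are at least $1/\sqrt2$ apart.

The test user is in cluster $0$. So is one further user, who has $n_1$ comparisons on each coordinate of group $0$. For each $j\ge1$ and $i\in\mathbb Z_q$, there is a user $(j,i)$ in cluster $i-s_j$, who has $n_1$ comparisons on each coordinate of group $j$. On that group, this user's vector is $\varepsilon e_{j,i}$ for every $s$. So the data of the users other than $u$ carry no information about $s$.

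We claim that any estimate $a$ of $s$ satisfies $\frac1k\sum_j\mathbb P(a_j=s_j)\le3/4$.

Let $X_j$ be the sum, over active queries, of the squared norm of the query restricted to group $j$. Put $\tau=32N/k$. Since $\sum_jX_j\le4N$, we have $\frac1k\sum_j\mathbb P(X_j>\tau)\le1/8$.

Fix $j$ and the other coordinates of $s$. Modify the learner so that it stops without an answer just before any query that would make $X_j>\tau$. Let $P_i$ be the law of this run when $s_j=i$. Let $P_\varnothing$ be its law when group $j$ of the test user's vector alone is set to zero. Then
$$\frac1q\sum_i\mathrm{KL}(P_\varnothing\|P_i)\le\frac{\varepsilon^2}8\Big(n_0+\frac\tau q\Big)\le8\varepsilon^2\Lambda\le\frac1{32},$$
where we used $kq\ge d/2$. By Pinsker's and Jensen's inequalities,
$$\mathbb P(a_j=s_j,\ X_j\le\tau)=\frac1q\sum_iP_i(a_j=i)\le\frac1q+\frac18\le\frac58 .$$
Adding the two bounds proves the claim.

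For (b), use one evaluation context, with actions $a\in\mathbb Z_q^k$ and features $k^{-1/2}\sum_je_{j,a_j}$. Each error costs $\varepsilon/\sqrt k$, so $\mathbb E\,\mathrm{SubOpt}\ge\varepsilon\sqrt k/4$.

For (c), use $k$ equally likely evaluation contexts and $q$ actions, with $\phi(j,i)=e_{j,i}$. Each error costs $\varepsilon/k$, so $\mathbb E\,\mathrm{SubOpt}\ge\varepsilon/4$. Finally, $1/\Lambda=d/N\ge kq/N$. ∎

### A.10 Proof of Corollary 2

The families in Theorem 4(a), and in Theorem 4(b) with $k=L_0-1$, belong to the class once we add users with empty datasets. The larger of their two bounds is at least a constant times the stated rate.

For the upper bound, we may assume $\Lambda=n_0+N/d\ge1$. Query each basis vector $\lfloor N/d\rfloor$ times, so that $M_u=\lfloor\Lambda\rfloor I$. Run Algorithm 1 with $\hat\gamma=0$ and $\delta=1/(2n)$. Here $B=2$ and $\kappa$ are constants.

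The choice $G_v=\kappa M_v$ gives $L\le L_0$, $\ell\le C\Lambda/n_1$ and $\omega(H_V)^2\le C/\Lambda$. Apply (3) to this comparator and to $S=\emptyset$. The failure event contributes at most $1/n$ to the expectation. ∎

## Appendix B. Technical Lemmas

**Lemma 5 (Curvature).** For $s,t\in[-B,B]$, we have $\sigma'(s)(s-t)^2\le25B^2h^2(\sigma(s),\sigma(t))$.

*Proof.* Let $f=\arcsin\sqrt\sigma$, so that $f'=\frac12\sqrt{\sigma'}$. Put $x=|s-t|\le2B$. Since $\log\sigma'$ is $1$-Lipschitz,
$$|f(s)-f(t)|\ge\sqrt{\sigma'(s)}\,(1-e^{-x/2})\ge\sqrt{\sigma'(s)}\,\frac x{2+x}\ge\sqrt{\sigma'(s)}\,\frac x{4B}.$$
The angle $|f(s)-f(t)|$ is at most $\pi/2$, so $h=2\sin(|f(s)-f(t)|/2)\ge0.9\,|f(s)-f(t)|$. ∎

**Lemma 6 (Change of Measure).** Let $P$ and $P^\circ$ be laws of independent labels with logits $t_i$ and $s_i$, and let $b=\sum_i(t_i-s_i)^2$. Then $\mathbb E^\circ(dP/dP^\circ)^2\le e^{b/4}$. Consequently, $P(\mathcal F)\le e^{b/8}\sqrt{P^\circ(\mathcal F)}$ for every event $\mathcal F$.

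*Proof.* Let $\psi(t)=\log(1+e^t)$. The logarithm of the second moment is $\sum_i[\psi(2t_i-s_i)-2\psi(t_i)+\psi(s_i)]$. This is at most $b/4$ because $\psi''\le1/4$. The last claim follows from Cauchy–Schwarz. ∎

**Lemma 7 (Constrained Maximum Likelihood).** Consider a fixed design of at most $n$ samples whose labels follow $\theta\in\Theta$, with Fisher matrix $H$ at $\theta$. Let $\tilde\theta$ maximize the likelihood over $\Theta$. With probability at least $1-e^{-x}$,
$$\|\tilde\theta-\theta\|_H\le6B\sqrt{1+2d\iota+2x}.$$

*Proof.* For $\theta'\in\mathcal N$, put $\mathsf h(\theta')=\sum_ih^2(\sigma(z_i^\top\theta'),\sigma(z_i^\top\theta))$. Apply Markov's inequality to the square root of the likelihood ratio. The log-likelihood of $\theta'$ is at least that of $\theta$ minus $1$ with probability at most $e^{(1-\mathsf h(\theta'))/2}$.

By a union bound, with probability at least $1-e^{-x}$, every net point with this property has $\mathsf h(\theta')\le1+2d\iota+2x$. The net point $\theta'$ nearest to $\tilde\theta$ has this property, and $\|\tilde\theta-\theta'\|_H\le1/2$. Lemma 5 finishes the proof. ∎

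**Lemma 8 (Matrix Chernoff [22, Theorem 1.1]).** Let $X_i$ be independent positive semidefinite $d\times d$ matrices with $\lambda_{\max}(X_i)\le r$, and let $\mu=\lambda_{\min}(\sum_i\mathbb EX_i)$. Then
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_iX_i\Big)\le\mu/2\Big)\le d\,e^{-\mu/(8r)}.$$

**Lemma 9 (Exact Design; see [21]).** For $N\ge d$, there are $z_1,\dots,z_N\in\mathcal Z$ with $\omega(\sum_tz_tz_t^\top)^2\le d/(N-d+1)$.

*Proof.* Choose them to maximize $\det M$, where $M=\sum_tz_tz_t^\top$. Fix $z\in\mathcal Z$ and let $\tau=\|z\|_{M^{-1}}^2$. Replacing $z_t$ by $z$ multiplies the determinant by
$$(1-\|z_t\|_{M^{-1}}^2)(1+\tau)+(z_t^\top M^{-1}z)^2\le1 .$$
Summing over $t$ gives $(N-d)(1+\tau)+\tau\le N$, which is the claim. ∎
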